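\documentclass[12pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\newcommand{\Sv}{\mathbf{S}}
\newcommand{\onev}{\mathbf{1}}
\newcommand{\td}{t_\mathrm{d}}
\newcommand{\ps}{p_\mathrm{s}}
\newcommand{\nc}{n_\mathrm{c}}
\newcommand{\Mc}{M_\mathrm{c}}
\newcommand{\Tb}{\overline{T}}

\title{A Short Derivation of the Device-to-Device Download Delay of MDS-Coded Distributed Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Piemontese and Graell i Amat on the average device-to-device (D2D) download delay, and the average number of downloaded symbols, in a cache coded with a maximum distance separable (MDS) code. One misprinted summation limit is corrected. In their model, devices have independent exponential lifetimes and symbols are fetched one at a time until the first failure. We observe that the order in which devices are contacted is irrelevant. With a fixed order, every download probability is a sum of products over independent devices, and the recursion of the original analysis is not needed. The proof applies to any distribution of the number of devices available to a request. For stationary Poisson arrivals we also find this distribution exactly, averaged over all requests and without conditioning on the D2D link being idle.
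\end{abstract}

\section{Introduction}

Storing popular files near the users relieves the base station (BS) of a cellular network. The files can be placed in small BSs~\cite{Shan13} or in the mobile devices, which then serve each other over device-to-device (D2D) links~\cite{Gol14}. In the second case, a device may leave while its content is still needed. The cost of download and repair under Poisson mobility was studied in~\cite{Paa13,Ped16}.

The delay was analyzed by Piemontese and Graell i Amat, for one file in~\cite{PiGr16} and for a library of files in~\cite{PiGr17}. The main theorem of~\cite{PiGr17} expresses the average D2D delay and the average number of downloaded symbols through the probabilities of a failed, a partial, and a complete download. The last step of its proof is short, and the work lies in six preceding lemmas. Three of them describe the nodes present at a request, and are combined with an approximation. The other three compute the download probabilities, using a death-process formula based on~\cite{Ped16} and a recursion over the number of available nodes and the number of departures in each attempt. The analysis in~\cite{PiGr16} uses the same kind of recursion, and we know of no other derivation.\footnote{Statement and equation numbers refer to the January 2017 preprint~\cite{PiGr17}. A journal version appeared as~\cite{PiGr19}; we have not compared our proof with its full text.}

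In this paper, we prove the theorem, with one summation limit corrected, from two short lemmas. The first identifies what a request sees by computing two request rates. The second replaces the random choice of a storage node by a scan in a fixed order. A download then imposes at most one condition on the lifetime of each node, so its probability can be written down directly. We use no result of~\cite{PiGr17,PiGr16,Ped16}.

The tools are classical. Scanning in a fixed order and recording the gaps between accepted items is the device used for greedy independent sets in random graphs, see Grimmett and McDiarmid~\cite{GrMc75}. The distribution that results is, up to a factor, that of the approximate counter of Morris~\cite{Mor78}. The partial fraction expansion in our corollary is the one Flajolet used for that counter~\cite{Fla85}, see also~\cite[Sec.~4]{Pro21}. The rate computation is an elementary case of Palm calculus. Our contribution is the reduction of the download problem to these arguments.

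Section~\ref{s:model} fixes the model, and Section~\ref{s:D2D} contains the theorem and its proof. Section~\ref{s:comp} compares the result with~\cite{PiGr17}, and Section~\ref{s:concl} concludes. The two lemmas are proved in Appendices~\ref{a:state} and~\ref{a:scan}. Appendix~\ref{a:rec}, which the proof does not need, recovers the recursive formulas of~\cite{PiGr17}.

\textit{Notation.} We write $\pi_m(\rho)=e^{-\rho}\rho^m/m!$ for the Poisson probabilities and $\onev_j$ for a vector of $j$ ones. Empty sums are $0$, empty products are $1$, and $0^0=1$.

\section{System Model}\label{s:model}

We use the model of~\cite{PiGr17} for one cluster of mobile devices, called nodes.

\textit{Coding.} A cached file is encoded with an $(n,k)$ MDS code, $k\ge1$, so that any $k$ coded symbols determine it. Each storage node holds one symbol of the file, and different storage nodes hold different symbols. The other nodes hold none.

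\textit{Arrivals, departures, and requests.} Storage nodes and other nodes arrive in independent Poisson streams of rates $\nc\mu$ and $(\Mc-\nc)\mu$, where $0<\nc\le\Mc$. Lifetimes in the cluster are independent and exponential with rate $\mu>0$, and the node population is in steady state. While present, each node issues requests as an independent Poisson process of rate $\omega>0$.

\textit{List update.} At the multiples of $\Delta$, the BS publishes the list of the storage nodes present. For $\Delta=0$ the list is always up to date. For a given request, let $R=1$ if the requester is on the list and $R=0$ otherwise. Let $G$ be the number of listed nodes present, not counting the requester. In the notation of~\cite{PiGr17}, $G=X_1-R$.

\textit{Data delivery.} The requester needs $k-R$ symbols and makes consecutive attempts, each lasting $\td>0$. The \emph{candidates} for an attempt are those of the $G$ nodes that are still present and have not been contacted. One candidate is chosen uniformly at random. The attempt succeeds if both this node and the requester stay until it ends. An attempt with no candidate fails, and it too lasts $\td$. The D2D download stops after $k-R$ successes or at the first failure, and the BS supplies what is missing.

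\textit{Averages.} We denote by $\eta$ the average number of symbols obtained in this way and by $\Tb_\eta$ the average time spent. As in~\cite[Sec.~IV]{PiGr17}, the procedure is evaluated at every request, whether or not the D2D link is idle. The \emph{long-run} value of a probability or mean is the limit, as $L\to\infty$, of its average over the first $L$ requests.

\section{Download From Storage Nodes}\label{s:D2D}

We first describe the pair $(R,G)$. For a function $f$ of a variable $\rho$, let
\[
\langle f(\rho)\rangle=\frac1\Delta\int_0^\Delta f(\nc e^{-\mu t})\,dt ,
\]
with $\langle f(\rho)\rangle=f(\nc)$ if $\Delta=0$.

\begin{Lemma}\label{l:state}
The long-run distribution of $(R,G)$ over all requests is
\begin{equation}\label{e:state}
\Pr\{R=1,G=g\}=\Big\langle \frac{\rho}{\Mc}\,\pi_g(\rho)\Big\rangle,\qquad
\Pr\{R=0,G=g\}=\Big\langle \Big(1-\frac{\rho}{\Mc}\Big)\pi_g(\rho)\Big\rangle,\qquad g\ge0 .
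\end{equation}
\end{Lemma}
\begin{proof}
See Appendix~\ref{a:state}.
\end{proof}

Next, let the requester continue until its first failure, even if it already has enough symbols, and let $N$ be the number of its successes. In~\cite{PiGr17}, $S_j$ indicates success at attempt $j$ and $\Sv_{[j]}=(S_1,\dots,S_j)$. Thus
\begin{equation}\label{e:events}
\{S_1=0\}=\{N=0\},\qquad \{\Sv_{[j]}=\onev_j\}=\{N\ge j\},\qquad \{\Sv_{[j]}=\onev_j,S_{j+1}=0\}=\{N=j\},
\end{equation}
and one formula for the tail of $N$ covers all three events. Put
\[
p=e^{-\mu\td}.
\]

\begin{Lemma}\label{l:scan}
Given the history up to a request with $G=g$, the probability that $N\ge j$ is $h_j(g)$, where $h_0(g)=1$ and, for $j\ge1$,
\begin{equation}\label{e:h}
h_j(g)=p^{j(j+3)/2}\sum_{\substack{s_1,\dots,s_{j-1}\ge0\\ j+s_1+\dots+s_{j-1}\le g}}\ \prod_{m=1}^{j-1}(1-p^m)^{s_m}.
\end{equation}
In particular, $h_1(g)=p^2$ for $g\ge1$, and $h_j(g)=0$ for $g<j$.
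\end{Lemma}
\begin{proof}
See Appendix~\ref{a:scan}.
\end{proof}

We can now prove Theorem~1 of~\cite{PiGr17}, with all its download probabilities evaluated.

\begin{Theorem}\label{t:main}
Consider the download of Section~\ref{s:model} for a request at which $(R,G)$ has an arbitrary distribution. Let $\ps=\Pr\{R=1\}$ and $u_{j,i}=\sum_{g\ge0}h_j(g)\Pr\{G=g\mid R=i\}$. Then
\begin{equation}\label{e:mix}
\Tb_\eta=\ps\Tb_1+(1-\ps)\Tb_0,\qquad \eta=\ps\eta_1+(1-\ps)\eta_0,
\end{equation}
where a request type of probability zero is omitted and, for $i=0,1$,
\begin{equation}\label{e:short}
\eta_i=\sum_{j=1}^{k-i}u_{j,i},\qquad \Tb_i=\td\sum_{j=0}^{k-i-1}u_{j,i}.
\end{equation}
Equivalently, with $c_{k,i}=1$ if $k>i$ and $c_{k,i}=0$ otherwise,
\begin{align}
\eta_i&=(k-i)\Pr\{\Sv_{[k-i]}=\onev_{k-i}\mid R=i\}+\sum_{j=1}^{k-1-i}j\Pr\{\Sv_{[j]}=\onev_j,S_{j+1}=0\mid R=i\},\label{e:eta}\\
\Tb_i&=\td\Big(\eta_i+c_{k,i}\Pr\{S_1=0\mid R=i\}+\sum_{j=1}^{k-1-i}\Pr\{\Sv_{[j]}=\onev_j,S_{j+1}=0\mid R=i\}\Big),\label{e:T}
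\end{align}
where the probabilities of a failed, a complete, and a partial download are, respectively,
\begin{equation}\label{e:three}
1-u_{1,i},\qquad u_{k-i,i},\qquad u_{j,i}-u_{j+1,i}.
\end{equation}
The long-run averages over all requests are given by the same formulas with the distribution~\eqref{e:state}.
\end{Theorem}

\begin{proof}
By Lemma~\ref{l:scan}, $u_{j,i}=\Pr\{N\ge j\mid R=i\}$, which with~\eqref{e:events} gives~\eqref{e:three}. A request of type $i$ obtains $\min(N,k-i)$ symbols, and the number of its attempts is
\[
\min(N+1,k-i)=\min(N,k-i)+\begin{cases}1&\text{if }N<k-i,\\0&\text{otherwise.}\end{cases}
\]
Writing the means of the two minima as sums of tail probabilities gives~\eqref{e:short}. Splitting according to the value of $N$ instead gives~\eqref{e:eta} and~\eqref{e:T}. Averaging over $R$ gives~\eqref{e:mix}.

Given $(R,G)$, these means and probabilities are bounded and are the same for every request. By Lemma~\ref{l:state}, the distribution of $(R,G)$ averaged over the first $L$ requests converges pointwise to the probability distribution~\eqref{e:state}, hence also in total variation. The long-run statement follows.
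\end{proof}

This completes the proof of the theorem. As a by-product, the infinite sums over $g$ can be removed.

\begin{Corollary}\label{c:closed}
Let $U_0(\rho)=1$ and, for $j\ge1$,
\[
U_j(\rho)=p^{2j}\sum_{m=0}^{j-1}A_{j,m}\big(1-e^{-\rho p^m}\big),\qquad
A_{j,m}=\prod_{\substack{l=0\\ l\ne m}}^{j-1}\frac{1}{1-p^{m-l}} .
\]
In the model of Section~\ref{s:model}, the long-run averages over all requests are $\ps=\langle\rho\rangle/\Mc$,
\[
\eta=\Big\langle\sum_{j=1}^{k}U_j(\rho)-\frac{\rho}{\Mc}U_k(\rho)\Big\rangle,\qquad
\Tb_\eta=\td\Big\langle\sum_{j=0}^{k-1}U_j(\rho)-\frac{\rho}{\Mc}U_{k-1}(\rho)\Big\rangle .
\]
\end{Corollary}

\begin{proof}
Let $j\ge1$ and $0<z<1$. Summing the geometric series in~\eqref{e:h},
\[
\sum_{g\ge0}h_j(g)z^g=\frac{p^{2j}}{1-z}\prod_{m=0}^{j-1}\frac{p^mz}{1-(1-p^m)z}
=p^{2j}\sum_{m=0}^{j-1}A_{j,m}\Big(\frac1{1-z}-\frac1{1-(1-p^m)z}\Big).
\]
The second equality is the expansion $\prod_m \frac{p^m}{y+p^m}=\sum_mA_{j,m}\frac{p^m}{y+p^m}$ at $y=(1-z)/z$. Hence $h_j(g)=p^{2j}\sum_mA_{j,m}(1-(1-p^m)^g)$, and so $\sum_g\pi_g(\rho)h_j(g)=U_j(\rho)$. Now insert~\eqref{e:state} in~\eqref{e:mix} and~\eqref{e:short}.
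\end{proof}

\section{Comparison With the Original Analysis}\label{s:comp}

\textit{A summation limit.} In~\cite[Thm.~1]{PiGr17}, the sum in~\eqref{e:T} is printed with lower limit $j=0$. Taken literally, this counts the event $S_1=0$ twice. For $k=1$ and $i=0$ it would give $\td(1+\Pr\{S_1=0\mid R=0\})$, although exactly one attempt is made. The argument in~\cite{PiGr17} counts the event once, and the corresponding formula in~\cite{PiGr16} starts at $j=1$. Apart from this misprint, \eqref{e:mix}, \eqref{e:eta}, and~\eqref{e:T} are the formulas of that theorem.

\textit{The download probabilities.} Lemma~\ref{l:scan} takes the place of~\cite[Lemmas~4--6]{PiGr17}. Appendix~\ref{a:rec} shows that the expressions in those lemmas equal~\eqref{e:three} for every distribution of $(R,G)$.

\textit{The state at a request.} Lemma~\ref{l:state} takes the place of~\cite[Lemmas~1--3]{PiGr17} and of the approximation~\cite[Eq.~(18)]{PiGr17}. Those lemmas weight an update interval by the probability that it contains a request, rather than by the number of its requests. The resulting distribution depends on $\omega$, whereas the exact distribution~\eqref{e:state} does not, so we do not reprove them. Since Theorem~\ref{t:main} allows any distribution of $(R,G)$, it applies with either input.

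\textit{The idle link.} Lemma~\ref{l:scan} conditions on the whole history. Therefore \eqref{e:mix}--\eqref{e:three} also hold for a request that finds the D2D link idle, with the corresponding conditional distribution of $(R,G)$. We do not compute that distribution, and we make no claim about the approximate idle probability used in~\cite[Sec.~III]{PiGr17} for the total file delay.

\section{Conclusions}\label{s:concl}

With exponential lifetimes, a serial D2D download may be analyzed as a scan of the storage nodes in a fixed order. This gives the distribution of the number of successful attempts in one step, and the average delay and number of symbols are sums of its tail probabilities. For stationary Poisson arrivals, both averages over all requests reduce to one integral of a finite sum.

\appendices

\section{Proof of Lemma~\ref{l:state}}\label{a:state}

Consider an instant $t$ time units after an update, $0\le t<\Delta$. Let $X$ be the number of listed nodes present and $V$ the number of all other nodes present. The arrivals, marked with their types and lifetimes, form a Poisson process, and its counts in disjoint sets are independent Poisson variables~\cite{Kin93}. Hence $X$ and $V$ are independent and Poisson, with means $\rho=\nc e^{-\mu t}$ and $\Mc-\rho$. Each node requests at rate $\omega$, so the mean rate of requests at this instant is
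\begin{align*}
\omega(g+1)\Pr\{X=g+1\}&=\omega\rho\,\pi_g(\rho)&&\text{for }(R,G)=(1,g),\\
\omega\,\mathbb{E}\{V\}\Pr\{X=g\}&=\omega(\Mc-\rho)\,\pi_g(\rho)&&\text{for }(R,G)=(0,g).
\end{align*}
The total rate is $\omega\Mc$. Integrating over $t$ shows that~\eqref{e:state} is the mean number of requests of a given kind in one update interval, divided by the mean number of all requests in it.

Group the arrivals, with their types, lifetimes, and request times, by the update interval in which they arrive. These groups are independent and identically distributed, and the request counts in successive intervals are a time-invariant function of them. The counts are therefore stationary and ergodic. By the ergodic theorem, the fraction of the first $L$ requests that are of a given kind converges almost surely to the above ratio, and by bounded convergence so does its mean. For $\Delta=0$, the same argument applies with $\rho=\nc$ and intervals of unit length.

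\section{Proof of Lemma~\ref{l:scan}}\label{a:scan}

Suppose that an attempt starts with the requester present and with $g'\ge1$ candidates. By memorylessness, given the past, each of these $g'+1$ nodes stays for the next $\td$ time units with probability $p$, independently. Whichever candidate is chosen, the attempt succeeds with probability $p^2$ and, independently, the number of candidates for the next attempt is binomial with parameters $g'-1$ and $p$. The distribution of $N$ is therefore the same for every rule of choice that depends only on the past.

So number the $g$ nodes $1,\dots,g$, and always choose the candidate with the smallest number. Measure time from the request. The first $j$ attempts succeed and use the nodes $1=\nu_1<\dots<\nu_j\le g$ if and only if
\begin{itemize}
\item the requester is present at time $j\td$;
\item node $\nu_m$ is present at time $m\td$, for $1\le m\le j$;
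\item the $s_m=\nu_{m+1}-\nu_m-1$ nodes between $\nu_m$ and $\nu_{m+1}$ have left by time $m\td$, for $1\le m<j$.
\end{itemize}
No node appears in two conditions, so the probability of this event is
\[
p^j\cdot p^{1+2+\dots+j}\cdot\prod_{m=1}^{j-1}(1-p^m)^{s_m}.
\]
The events for different $(s_1,\dots,s_{j-1})$ are disjoint, and the only constraint is $\nu_j=j+s_1+\dots+s_{j-1}\le g$. Summing gives~\eqref{e:h}.

\section{Recovery of the Recursive Formulas}\label{a:rec}

Fix $i$ and write $u_j=u_{j,i}$. The formulas of~\cite{PiGr17} use the probability of $d$ departures among $g$ nodes during one attempt, which is
\[
\theta(d,g)=\binom gd(1-p)^dp^{g-d}.
\]
This agrees with~\cite[Eq.~(24)]{PiGr17}, whose upper limit $x$ stands for $g$. Indeed, with $a=g-d$, that expression is a polynomial in $p$ in which $p^r$, $a\le r\le g$, has coefficient
\[
\frac{g!}{a!}\prod_{\substack{l=a\\ l\ne r}}^{g}\frac1{l-r}=(-1)^{r-a}\binom gd\binom d{r-a}.
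\]
The recursion of~\cite[Lemma~5]{PiGr17} is
\[
\gamma_1(g,d)=\theta(d,g)\Pr\{G=g\mid R=i\},\qquad
\gamma_{j+1}(g,d)=\theta(d,g)\sum_{g'>g}\frac{g+1}{g'}\,\gamma_j(g',g'-g-1).
\]
Set
\[
\Phi_j=\sum_{g\ge1}\sum_{d=0}^g\frac{g-d}{g}\gamma_j(g,d),\qquad
\Psi_j=\gamma_j(0,0)+\sum_{g\ge1}\sum_{d=0}^g\frac dg\gamma_j(g,d).
\]
Lemmas~4, 5, and~6 of~\cite{PiGr17} give the probabilities of a failed, a complete (for $k>i$), and a partial download as
\begin{equation}\label{e:old}
1-p+p\Psi_1,\qquad p^{k-i}\Phi_{k-i},\qquad p^{j+1}\Psi_{j+1}+p^j(1-p)\Phi_j,
\end{equation}
where the inner sum in their Lemma~6 is read as ending at $d=g$.

Let $v_j(g)$ be the probability, given $R=i$, that $N\ge j-1$ and attempt $j$ has $g$ candidates. The first paragraph of Appendix~\ref{a:scan} gives
\[
v_{j+1}(g)=p^2\sum_{g'>g}v_j(g')\,\theta(g'-g-1,g'-1),\qquad u_j=p^2\sum_{g\ge1}v_j(g).
\]
Since $\frac{g-d}{g}\theta(d,g)=p\,\theta(d,g-1)$, induction on $j$ yields $p^{j-1}\gamma_j(g,d)=v_j(g)\theta(d,g)$. Summing, we obtain $p^j\Phi_j=u_j$ and $p^{j-1}(\Phi_j+\Psi_j)=u_{j-1}$, so that $p^j\Psi_j=pu_{j-1}-u_j$. Substituting in~\eqref{e:old} gives exactly~\eqref{e:three}.

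\end{document}
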